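# Learning Recursive Self-Models under Realizability and Bounded Search: Exponential in Depth, Not in Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive planner scores subgoals with a self-model, a predictor of where its own lower levels land. Training this model is circular, because its labels come from a planner that depends on it. The existing convergence proof needs deterministic dynamics, exact search and a label at every input. We give a finite-sample guarantee for arbitrary stochastic Markov dynamics.

Let each of $K$ levels make at most $M$ calls and $N$ sampled rollouts per pursuit, and let a finite class $\mathcal F$ contain the calibrated self-model. We train one model, shared by all levels, on at most one executed outcome per episode. After $(800(N+1)M)^K\ln|\mathcal F|/\varepsilon$ episodes, the expected Le Cam divergence between the planner's landings and those of the calibrated hierarchy, averaged over training, is at most $\varepsilon$. For fixed $N$ and $M$, this is polynomial in the horizon. It needs no simulator, no coverage condition, and no bound on the number of states or the eluder dimension.

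When every missed subgoal counts as a failure and each pursuit picks one of $N$ plans, realizability can be dropped. For any finite class $\Pi$ of hierarchies, the expected failures of a computationally unrestricted learner are at most twice the best union-bound risk in $\Pi$ plus $2N^K\ln|\Pi|$, whatever the plan length. The term $N^K\ln|\Pi|$ is necessary up to a factor $O(K\ln N)$. Finally, if rollouts use median landings instead of samples, matching the calibrated hierarchy can take a number of episodes exponential in the horizon.

## 1. Introduction

Hierarchical planners fail when the upper level asks for subgoals that the lower level cannot reach. RS-JEPA, by He et al. [1], addresses this by letting each level plan over a learned model of the planner beneath it. They prove, in an idealized deterministic setting, that a calibrated hierarchy of depth $K$ extends a base horizon $H$ to $r=HM^K$. The guarantee is useful only if calibration can be learned.

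Their fixed-point theorem learns it by executing every start and goal pair in every round and fitting each input separately. An agent has neither option. It sees only the states its imperfect planner visits. Its upper-level labels describe lower levels that are still wrong, and shared weights let those labels corrupt the lower-level predictions in turn. General reinforcement learning theory is discouraging here: knowing a small class that contains the truth can still leave a sample complexity exponential in the horizon [5].

We show that the exponent for self-improvement is the depth, which is logarithmic in the horizon. If the planner deviates from the calibrated hierarchy, then either a lower level deviates or the self-model errs on a rollout that the search imagined. The agent can follow this alternative down the hierarchy within one forward episode. With suitable weights on the levels, the misleading labels at each level are outweighed by the evidence found below it.

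Our contributions are:

- A **convergence theorem** for stochastic dynamics and any search with a bounded number of sampled rollouts. All levels learn at once in one model, and only the calibrated self-model has to be realizable (Theorem 1).
- A **sharp bound without realizability**, for episodes that fail at the first missed subgoal and hierarchies with bounded tilt from a prior. It is independent of $M$, and its learner is not computationally efficient (Theorem 2).
- **Three limits.** The power $N^K$ cannot be avoided, median rollouts can make the cost exponential in the horizon, and sampling the levels evenly can sustain a wrong self-model (Theorem 3).

## 2. Related Work

**Models of the Planner Below.** A self-model is an option model [3] of a planner. Besides their fixed-point theorem, He et al. [1] bound mispredictions by the eluder dimension [4] while the lower levels are frozen. Li et al. [2] also learn landings from practice. They show that offline data need not identify them, and they bound the planning error assuming the model is accurate wherever search queries it. Theorem 1 bounds the experience needed when the model and all upper levels change together.

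**Learning Several Levels at Once.** MAXQ [6] converges asymptotically to a recursively optimal policy in the tabular case. Drappo et al. [7] and Jonsson et al. [8] give finite-sample guarantees for two levels with tabular subproblems. They need conditions under which solving a subproblem well fixes its landing distribution. Our target is the hierarchy that a given bounded search produces with perfect self-knowledge. For this target, Theorem 1 needs no such condition and allows any depth and general model classes.

**Interactive Model Learning.** Ross and Bagnell [9] reduce system identification to online learning. Talvitie [10, 11] adapts this to Monte Carlo planners by running the rollout policy in the environment, an idea that our practice step borrows. These works model a fixed environment and require an exploration distribution. Iterated amplification [12] trains a model on the output of a procedure that calls the model. The difficulty specific to our setting is that the label distribution depends on the learner and need not belong to its class.

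**Statistical Tools.** Our update is Soft-Bayes [13]. The bounded score in its analysis comes from robust Hellinger testing [14, 15], and our chain rule is a version of Hellinger subadditivity [16, 17] for Le Cam's divergence [18]. Theorem 2 builds on EXP4 [19] and on discarding actions of small weight [20]. For a single decision it has the form of the first-order contextual bandit bound of Allen-Zhu et al. [21], whose oracle-efficient counterpart is studied in [22]. We obtain that form for a tree of up to $M^K$ pursuits with no dependence on $M$.

## 3. Method

### 3.1 Setting

Latent states lie in a countable set $\mathcal Z$, and all random choices are discrete. A *query* $x=(z,g,k)$ asks level $k\in\{0,\dots,K\}$ to pursue $g$ from $z$. The pursuit *arrives* if it lands in a given set $B(g)$. A *task* is a query of level $K\ge1$.

Level 0 is a black box. It runs for at most $H$ steps and lands according to an unknown Markov kernel $\Lambda_0(\cdot\mid z,g)$. The kernel is arbitrary, so it absorbs environment noise, world-model error and imperfect action search. Moves may be irreversible.

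### 3.2 Self-Model

A self-model $P$ assigns a distribution $P(y)$ over landings to each query $y$ of level below $K$. The planner accesses $P$ only by drawing samples. This differs from the median prediction of [1], although the two agree when landings are deterministic. Theorem 3(ii) shows that the difference matters.

### 3.3 Recursive Planning

A pursuit at level $k\ge1$ is a fixed randomized program that starts with no information except its query. It has two operations.

- A **call** hands a subgoal to level $k-1$ from the current state and observes the landing. A pursuit makes at most $M\ge2$ calls.
- A **rollout** sets an imagined state $\hat z$ to the current state. Then, at most $M$ times, it chooses a subgoal $u$ and replaces $\hat z$ by a sample from $P(\hat z,u,k-1)$. A pursuit makes at most $N$ rollouts in total.

Operations run one at a time, and every choice may depend on all earlier observations and samples of the pursuit. This covers random shooting, the cross-entropy method, replanning and retries. We write $W=(N+1)M$ and $r=HM^K$.

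Let $\Lambda^P(x)$ be the landing distribution of query $x$ when all levels plan with $P$. At level $k$ it depends only on the predictions for levels below $k$. By induction there is therefore exactly one *calibrated* self-model $P^\star$, defined by

$$P^\star(y)=\Lambda^{P^\star}(y)\quad\text{for every query }y\text{ of level below }K. \tag{1}$$

We write $\Lambda^\star=\Lambda^{P^\star}$.

### 3.4 Grounded Self-Improvement

**Descent.** The procedure $\mathrm{Descend}(x)$ moves the agent to the start of a query one level below $x$. It draws an address $(i,m)$ uniformly from $\{0,\dots,N\}\times\{1,\dots,M\}$.

- If $i=0$, it runs the pursuit of $x$ until just before call $m$.
- If $i\ge1$, it runs the pursuit until just before rollout $i$. It then performs that rollout with real calls in place of samples, until just before step $m$.

It returns the pending query. If the pursuit or rollout ends before reaching the address, it returns $\bot$, and $\mathrm{Descend}(\bot)=\bot$. Every call along the way is an ordinary pursuit with the current self-model.

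**Rounds.** Put $A=800W$. In round $t$ the learner holds a self-model $P_t$ and receives a task $x_t$, which may depend on the past.

1. Draw a level $k\in\{0,\dots,K-1\}$ with probability $\omega_k\propto A^{-k}$.
2. Starting from $x_t$, apply Descend $K-k$ times to obtain $y_t$.
3. Unless $y_t=\bot$, execute $y_t$ and give its landing $z_t'$ to the learner.

A round is one forward episode and never restores an earlier state. Each descent makes at most $2M-1$ calls, so summing over levels bounds the episode by $3r$ steps.

**Retraining.** The learner uses the smoothed log loss $\ell_t(P)=-\ln\frac{P(z'_t\mid y_t)+P_t(z'_t\mid y_t)}{2}$. Its regret against $P^\star$ is

$$\sum_{t\le T}\ln\frac{P^\star(z'_t\mid y_t)+P_t(z'_t\mid y_t)}{2P_t(z'_t\mid y_t)} . \tag{2}$$

A term is zero if $y_t=\bot$ or both probabilities vanish. For a finite class $\mathcal F$, start from uniform weights, predict $P_t=\sum_f w_t(f)f$, and update

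$$w_{t+1}(f)=w_t(f)\,\frac{f(z'_t\mid y_t)+P_t(z'_t\mid y_t)}{2P_t(z'_t\mid y_t)} . \tag{3}$$

The update is skipped when $y_t=\bot$ or its denominator vanishes.

### 3.5 Learning Cost Analysis

We compare distributions by the Le Cam divergence

$$\Delta(p,q)=\frac12\sum_z\frac{(p(z)-q(z))^2}{p(z)+q(z)} ,$$

with $0/0=0$. Let $\mathcal L_T$ be the expected sum over rounds of the probability that the planner using $P_t$ fails to arrive on $x_t$. Let $\mathcal L_T^\star$ be the same sum for the calibrated hierarchy. These quantities evaluate the planner without the practice descents. All proofs are in Supplementary Sec. A.

**Theorem 1 (Grounded convergence).** *Fix any Level-0 kernel and any programs with at most $M$ calls and $N$ sampled rollouts per pursuit. Run the loop with a learner whose expected regret (2) is at most $\mathrm{Reg}_T$. Then, for any task sequence,*

$$\mathbb E\sum_{t\le T}\Delta\big(\Lambda^{P_t}(x_t),\Lambda^\star(x_t)\big)\le\tfrac12A^K\,\mathrm{Reg}_T,
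\qquad
\sqrt{\mathcal L_T}\le\sqrt{\mathcal L_T^\star}+\sqrt{A^K\,\mathrm{Reg}_T}.$$

*If $\mathcal F$ is finite and contains $P^\star$, update (3) achieves $\mathrm{Reg}_T=\ln|\mathcal F|$.*

Since $A^K=(r/H)^{\log_MA}$, the cost is polynomial in the horizon whenever $N$ and $M$ do not grow with depth. The class need not describe any of the imperfect planners that produce the labels.

Guarantees for the calibrated hierarchy now transfer to a learned one. Suppose tasks are i.i.d. and the calibrated hierarchy fails with probability at most $\delta$. After $A^K\ln|\mathcal F|/\varepsilon$ episodes, a uniformly chosen iterate fails on a fresh task with probability at most $(\sqrt\delta+\sqrt\varepsilon)^2$. In the exact setting of [1], with a deterministic search of fixed budget, $\delta=0$ for goals within control distance $r$. The learned planner still draws at most $NM$ samples from its self-model per pursuit.

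**Arrival Checks.** We next remove realizability. A *checked episode* ends in failure as soon as a pursuit of any level ends without arriving. Otherwise it succeeds.

Here a hierarchy $f$ is described by its behavior alone. Given the history $h$ of a pursuit, consisting of its query and its earlier subgoals and landings, it draws a subgoal or the decision *stop* from $\pi_f(\cdot\mid h)$. Stopping is forced after $M$ calls. Fix a prior hierarchy $q$. We say that $f$ has *tilt* at most $C\ge1$ if every initial sequence of decisions within one pursuit satisfies

$$\prod_j\pi_f(u_j\mid h_j)\le C\prod_jq(u_j\mid h_j). \tag{4}$$

Executing one of $N$ listed plans has tilt at most $N$ relative to the uniform choice. So does drawing $N$ plans from the prior and executing the one that some self-model prefers, whether or not that model is accurate.

The *risk* $\rho_f$ is a union bound on failure. For a Level-0 query it is the probability of missing. For a history $h$ of a level-$k$ pursuit of $g$, with current state $z$, it is

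$$\rho_f(h)=\pi_f(\mathrm{stop}\mid h)\,\mathbf 1[z\notin B(g)]+\sum_{u\ne\mathrm{stop}}\pi_f(u\mid h)\Big[\rho_f(z,u,k-1)+\sup_{z'\in B(u)}\rho_f(h,u,z')\Big]. \tag{5}$$

If arrival is exact and $f$ is deterministic with success probability $p>0$, its risk is the sum of its Level-0 miss probabilities, which is at most $\ln(1/p)$.

**Theorem 2 (Sharp cost with arrival checks).** *Let $\Pi$ be a finite class of hierarchies of tilt at most $C$, and let $\theta\in(0,1)$. There is a learner for checked episodes such that, for every Level-0 kernel, every task sequence and every $f\in\Pi$,*

$$\mathbb E[\text{failures in }T\text{ episodes}]\le\frac{1}{1-\theta}\,\mathbb E\sum_{t\le T}\rho_f(x_t)+\frac{C^K\ln|\Pi|}{\theta}.$$

This counts the learner's actual failures, exploration included. Given a bound $R>0$ on the total risk, tuning $\theta$ yields $(\sqrt R+\sqrt{C^K\ln|\Pi|})^2$. The learner blames a failure only on the decisions of the at most $K$ upper-level pursuits that are still open. Completed pursuits have arrived, and their decisions are dropped from the account.

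**Theorem 3 (Limits).**

*(i) Depth. For all $N\ge2$ and $K,n\ge1$, there are $N^{Kn}$ deterministic environments and a task sequence that meet the hypotheses of Theorems 1 and 2 with $M=2$, $C=N$, $|\mathcal F|=|\Pi|=N^{Kn}$, $\mathcal L_T^\star=0$ and best risk zero. In one of them, any given learner has expected total failure at least*

$$\frac{(N^K-1)\ln|\mathcal F|}{2K\ln N}.$$

*(ii) Medians. Let rollouts use coordinate-wise median landings, let $M=N=2$, and put $n=2^{K-1}=r/(2H)$. There are $2^n$ environments and a task on which the calibrated median hierarchy always succeeds. For every learner and every $T$, in one of them the learner's success probability after $T$ episodes is at most $(T+1)/2^n$.*

*(iii) Level weights. Let $K=2$ and run the loop with weights satisfying $\omega_1\ge5\omega_0/W$. There is an instance in which the calibrated hierarchy never fails, yet a learner with nonpositive expected regret fails with probability $14/15$ in every round.*

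By (i), Theorem 2 is tight at zero risk up to a factor $O(K\ln N)$, and the power of $N$ in Theorem 1 is optimal. By (iii), the ratio $\omega_1/\omega_0=1/(800W)$ can be raised by at most a constant factor in a guarantee that covers every low-regret learner. In particular, equal weights fail once $W\ge5$.

## 4. Conclusion

A hierarchy with bounded, sample-based search can learn a realizable self-model from its own forward episodes, in any stochastic Markov environment, at a cost exponential only in its depth. The guarantee uses a generative self-model, occasional execution of imagined rollouts, and geometrically more weight on lower levels. With arrival checks and $N$ plans per pursuit, the cost of matching a zero-risk hierarchy is $N^K\ln|\Pi|$ up to a factor $O(K\ln N)$.

**Limitations.** Theorem 1 assumes exact realizability and fixed search programs, so it does not cover a retrained proposal prior or hindsight labels. It matches the calibrated hierarchy, which need not be optimal. Its base $800(N+1)M$ exceeds the base $N$ of the lower bound, and we have not closed this gap. The learner of Theorem 2 enumerates its class, and the risk it competes with can exceed the true failure probability.

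# Supplementary Material

## A. Formal Analysis

Theorem 1 follows from Theorem S1, Theorem 2 from Proposition S2, and Theorem 3 from the three constructions in Sec. A.4.

### A.1 The Divergence

**Lemma S1 (Basic properties).** *Let $p,q,\mu$ be distributions.*

*(i) Applying the same map to $p$ and $q$ does not increase $\Delta$. For every event $E$, $(\sqrt{p(E)}-\sqrt{q(E)})^2\le2\Delta(p,q)$.*

*(ii) $\Delta(p,q)\le2\Delta(p,\mu)+2\Delta(\mu,q)$.*

*(iii) If $p$ and $q$ are laws of a sequence of length $n$, with conditional laws $p_i$ and $q_i$ given the preceding entries, then $\Delta(p,q)\le4\,\mathbb E_p\sum_i\Delta(p_i,q_i)$.*

*Proof.* (i) The first claim is Cauchy–Schwarz on each fiber of the map. Apply it to the indicator of $E$ and use $(a-b)^2/(a+b)\ge(\sqrt a-\sqrt b)^2$.

(ii) Put $\delta(a,b)=|a-b|/\sqrt{a+b}$ and let $0\le a<b$. This function increases in $b$ and decreases in $a$, so $\delta(a,b)\le\delta(a,c)+\delta(c,b)$ for $c\notin(a,b)$. For $c\in(a,b)$, the numbers $a+c$ and $b+c$, weighted by $\frac{c-a}{b-a}$ and $\frac{b-c}{b-a}$, have mean $a+b$. Convexity of $x^{-1/2}$ then gives the same inequality. Square it, use $(x+y)^2\le2x^2+2y^2$, and sum.

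(iii) With $\varphi(L)=2L/(1+L)$, we have $\Delta(p,q)=1-\mathbb E_p\,\varphi(q/p)$. Along a sequence drawn from $p$, let $L_i=\prod_{j\le i}q_j/p_j$. Then

$$\Delta(p,q)=\sum_i\mathbb E_p[\varphi(L_{i-1})-\varphi(L_i)].$$

For $L,\lambda\ge0$,

$$\varphi(L)-\varphi(L\lambda)=\frac{2L}{(1+L)^2}(1-\lambda)+\frac{2L^2(1-\lambda)^2}{(1+L)^2(1+L\lambda)} .$$

Since $1+L\lambda\ge\frac{L}{1+L}(1+\lambda)$, the last term is at most $2(1-\lambda)^2/(1+\lambda)$. Take $L=L_{i-1}$ and $\lambda=q_i/p_i$, and average over $p_i$. The first term contributes at most $2q_i(\{p_i=0\})$. The second contributes at most $2\sum_{p_i>0}(p_i-q_i)^2/(p_i+q_i)$. These two bounds sum to $4\Delta(p_i,q_i)$. ∎

The next lemma shows that labels from $\mu$ still favor $p$ over $q$ when $\mu$ is much closer to $p$ than $q$ is.

**Lemma S2 (Imperfect labels).** *Let $s=(p-q)/(p+q)$. For every distribution $\mu$,*

$$\Delta(p,q)\le2\,\mathbb E_\mu s+11\,\Delta(\mu,p).$$

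*Proof.* Put $e=\Delta(p,q)$, $d=\Delta(\mu,p)$ and $v=|\mu-p|$. Writing $p=\frac{p+q}2+\frac{p-q}2$ gives $\mathbb E_ps=e$. Also $\mathbb E_ps^2\le\sum(p+q)s^2=2e$. The AM–GM inequality, together with $\mu+p\le2p+v$ and $|s|\le1$, gives

$$v|s|\le\frac19(\mu+p)s^2+\frac94\,\frac{v^2}{\mu+p}\le\frac29\,ps^2+\frac19\,v|s|+\frac94\,\frac{v^2}{\mu+p}.$$

Summing yields $\frac89\sum v|s|\le\frac49e+\frac92d$. Hence

$$\mathbb E_\mu s\ge e-\sum v|s|\ge\frac e2-\frac{81}{16}d ,$$

and $81/8\le11$. ∎

### A.2 Grounded Convergence

Fix a self-model $P$. Define the deviation of the planner, the error of the model and the expected score by

$$d(y)=\Delta(\Lambda^P(y),\Lambda^\star(y)),\qquad e(y)=\Delta(P(y),P^\star(y)),$$

$$\sigma(y)=\mathbb E_{z'\sim\Lambda^P(y)}\frac{P^\star(z'\mid y)-P(z'\mid y)}{P^\star(z'\mid y)+P(z'\mid y)} .$$

The last two are defined for levels below $K$, and all three are zero at $\bot$. The score can be negative, because a wrong model may describe its own planner better than $P^\star$ does. By (1) and Lemma S2,

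$$e(y)\le2\sigma(y)+11\,d(y). \tag{S1}$$

**Proposition S1 (One descent).** *For every query $x$ of level at least 1,*

$$d(x)\le W\,\mathbb E_{y\sim\mathrm{Descend}(x)}\big[64\,e(y)+96\,d(y)\big].$$

*Proof.* First consider one rollout, conditional on everything before it. Let $\tau^P$, $\tau^\star$ and $\tau^\Lambda$ be the laws of its transcript when landings are drawn from $P$, $P^\star$ and $\Lambda^P$ respectively. Write $y_m$ for its queries. The program's own choices have the same conditional law in all three, so Lemma S1(ii) and (iii) give

$$\begin{aligned}
\Delta(\tau^P,\tau^\star)&\le2\Delta(\tau^\Lambda,\tau^P)+2\Delta(\tau^\Lambda,\tau^\star)\\
&\le8\,\mathbb E_{\tau^\Lambda}\sum_m\big[\Delta(\Lambda^P(y_m),P(y_m))+d(y_m)\big]\\
&\le8\,\mathbb E_{\tau^\Lambda}\sum_m\big[2e(y_m)+3d(y_m)\big].
\end{aligned} \tag{S2}$$

The expectation is now over a rollout performed with real calls.

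Next view the pursuit of $x$ as a sequence whose entries are program choices, landings of calls, and complete rollout transcripts, padded to a fixed length. Compare its law under $P$ with its law under $P^\star$. Given the preceding entries, a program choice has divergence zero, a call $y$ has divergence $d(y)$, and a rollout is bounded by (S2). The final landing is a function of the sequence. By Lemma S1(i) and (iii),

$$d(x)\le\mathbb E\Big[\sum_{\text{calls }y}4\,d(y)+\sum_{\text{rollouts}}\mathbb E_{\tau^\Lambda}\sum_m\big(64\,e(y_m)+96\,d(y_m)\big)\Big],$$

where the outer expectation is over the pursuit run with $P$. In this expression, call $m$ has the law of the output of Descend at address $(0,m)$, and step $m$ of rollout $i$ has the law of its output at $(i,m)$. Absent terms correspond to $\bot$. The $W$ addresses are equally likely, which proves the claim. ∎

**Theorem S1 (Deviation yields evidence).** *Fix any self-model $P$ and task $x$, and let $y$ be the query produced by one round of the loop. Then*

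$$d(x)\le\tfrac12A^K\,\mathbb E\,\sigma(y).$$

*Proof.* Let $y^{(K)}=x$ and $y^{(k-1)}\sim\mathrm{Descend}(y^{(k)})$. Put $d_k=\mathbb E\,d(y^{(k)})$ and $\sigma_k=\mathbb E\,\sigma(y^{(k)})$. Level 0 does not use the self-model, so $d_0=0$. Substituting (S1) into Proposition S1 gives

$$d_k\le128W\sigma_{k-1}+(64\cdot11+96)W\,d_{k-1}=0.16A\,\sigma_{k-1}+A\,d_{k-1}.$$

Unrolling this recursion, which requires no sign condition on $\sigma_k$, yields

$$d(x)\le0.16A^K\sum_{k<K}A^{-k}\sigma_k=0.16A^K\Big(\sum_{k<K}A^{-k}\Big)\sum_{k<K}\omega_k\sigma_k .$$

The last sum equals $\mathbb E\,\sigma(y)$. It is nonnegative because $d(x)\ge0$. Since $\sum_kA^{-k}\le2$, the claim follows. ∎

*Proof of Theorem 1.* Let $s_t$ be the value of $(P^\star-P_t)/(P^\star+P_t)$ at $(z'_t\mid y_t)$, with $s_t=0$ if $y_t=\bot$. Term $t$ of the regret (2) equals $-\ln(1-s_t)$, which is at least $s_t$. Condition on the past and on $x_t$, and apply Theorem S1 to $P_t$. Summing over rounds gives

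$$\mathbb E\sum_t\Delta\big(\Lambda^{P_t}(x_t),\Lambda^\star(x_t)\big)\le\tfrac12A^K\,\mathbb E\sum_ts_t\le\tfrac12A^K\,\mathrm{Reg}_T .$$

Let $a_t$ and $a_t^\star$ be the two failure probabilities in round $t$, and let $\Delta_t$ be the divergence in that round. Lemma S1(i) gives $\sqrt{a_t}\le\sqrt{a^\star_t}+\sqrt{2\Delta_t}$. The triangle inequality for the norm $(\mathbb E\sum_t(\cdot)^2)^{1/2}$ gives the second bound.

Update (3) keeps the weights positive with sum one. If $P^\star\in\mathcal F$, the regret telescopes to $\ln(w_{T+1}(P^\star)/w_1(P^\star))\le\ln|\mathcal F|$. ∎

### A.3 Arrival Checks

**The Learner.** It keeps a distribution $w$ on $\Pi$, initially uniform and fixed within an episode. At any moment, let $\lambda(f)$ be the product of the ratios $\pi_f(u\mid h)/q(u\mid h)$ over all decisions made by pursuits that are still open. Define the *support* $S=\sum_fw(f)\lambda(f)$. When a pursuit arrives and returns, its factors are removed. A pursuit that fails keeps its factors. At most $K$ upper-level pursuits are open, so (4) gives $\lambda(f)\le C^K$.

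At a history $h$, let $S_u$ be the support that would result from a decision $u$ with $q(u\mid h)>0$. The learner chooses $u$ with probability

$$\beta(u)\propto q(u\mid h)\,(S_u-\theta)_+ . \tag{S3}$$

By (4), a hierarchy with $\lambda(f)>0$ puts no mass outside the support of $q(\cdot\mid h)$. Hence $\sum_uq(u\mid h)S_u=S$, and the normalizer in (S3) is at least $S-\theta$.

Initially $S=1$, every decision keeps $S>\theta$, and a return restores an earlier value. Thus $S>\theta$ throughout, and (S3) is well defined.

Put $\eta=\theta/C^K$. After a success the weights are unchanged. After a failure the learner uses the values of $\lambda$ and $S$ at that moment and sets

$$w(f)\leftarrow w(f)\,\frac{1-\eta\lambda(f)/S}{1-\eta}. \tag{S4}$$

The new weights sum to one. They are positive because $\eta\lambda(f)\le\theta<S$.

Fix $f\in\Pi$ and define its *exposure* $Y=\lambda(f)/(S-\theta)$.

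**Proposition S2 (Expected blame).** *Suppose a pursuit is at history $h$ with current exposure $Y$. Let $G$ be the exposure at failure if the episode fails during the rest of this pursuit, and zero otherwise. Conditional on the past, $\mathbb E\,G\le Y\rho_f(h)$.*

*Proof.* We induct on the level and, within a level, on the number of remaining calls. At Level 0 the exposure does not change, and the failure probability is $\rho_f(h)$.

At an upper level, let $Y_u$ be the exposure after a decision $u$ with $\beta(u)>0$. The bound on the normalizer gives

$$\beta(u)\,Y_u\le\frac{q(u\mid h)(S_u-\theta)}{S-\theta}\cdot\frac{\lambda(f)\,\pi_f(u\mid h)/q(u\mid h)}{S_u-\theta}=Y\pi_f(u\mid h). \tag{S5}$$

If $u$ is *stop*, then $G=Y_u\mathbf 1[z\notin B(g)]$. Otherwise, failures inside the call contribute at most $Y_u\,\rho_f(z,u,k-1)$ by induction. If the call returns without failure, it lands at some $z'\in B(u)$ and the exposure reverts to $Y_u$. The rest of the pursuit then contributes at most $Y_u\,\rho_f(h,u,z')$, again by induction. Summing over $u$ with (S5) gives $Y$ times the right side of (5). ∎

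*Proof of Theorem 2.* Use $-\ln(1-\eta)\ge\eta$ and $\ln(1-a)\ge-a/(1-a)$. At a failure, (S4) changes $\ln w(f)$ by at least

$$\eta-\frac{\eta\lambda(f)}{S-\eta\lambda(f)}\ge\eta\,(1-Y).$$

The total change in $\ln w(f)$ is at most $\ln|\Pi|$. The number of failures is therefore at most $\eta^{-1}\ln|\Pi|$ plus the sum of the exposures at the failures. Each episode starts with exposure $1/(1-\theta)$. By Proposition S2, episode $t$ contributes at most $\rho_f(x_t)/(1-\theta)$ to that sum in conditional expectation. ∎

### A.4 Limits

*Proof of Theorem 3(i).* For each $i\le n$ there are a start $z_i$, a state $g_{i,v}$ for each string $v$ over $\{1,\dots,N\}$ of length at most $K$, and a secret string $b_i$ of length $K$. Arrival is exact. Level 0 arrives when it pursues $g_{i,b_i}$ from $z_i$, or $g_{i,v}$ from $g_{i,va}$. Every other query lands in an absorbing sink. Task $i$ is $(z_i,g_{i,\emptyset},K)$.

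On a query $(z_i,g_{i,v},k)$ with $k\ge1$ and $|v|=K-k$, the program rolls out the $N$ plans $(g_{i,va},g_{i,v})$. It executes the first plan predicted to arrive, or the first plan if none is. On any other query it passes the goal down once.

By induction on $k$, the calibrated hierarchy arrives on $(z_i,g_{i,v},k)$ exactly when $v$ is a prefix of $b_i$, and it then misses no subgoal. So it solves every task with risk zero. Its tilt is at most $N$ relative to the uniform choice of plan. Let $\mathcal F$ and $\Pi$ consist of the calibrated self-models and hierarchies for all choices of the secrets.

Draw the secrets independently and uniformly, and present each task $N^K$ times. An episode on task $i$ tests at most one candidate for $b_i$ and reveals nothing about the other secrets. Fix the learner's randomness and the other secrets. Until a test succeeds, the candidates it tests form a fixed sequence.

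Its planner can therefore succeed at presentation $j$ only if $b_i$ is one of $j$ fixed strings: the $j-1$ already tested, or its present guess. This holds whether that planner is executed or only evaluated. The expected total failure is at least

$$n\sum_{j\le N^K}\big(1-j/N^K\big)=n(N^K-1)/2 .$$

Finally, $n=\ln|\mathcal F|/(K\ln N)$. ∎

*Proof of Theorem 3(ii).* The secret is $b\in\{0,1\}^n$. The states are a goal $g$ and pairs $(v,c)$, embedded as distinct vectors. Here $v$ is a binary string of length at most $n$, stored in its own coordinates. The part $c\in\mathbb R^3$ is one of $\mathbf 1,e_1,e_2,e_3,\mathbf 0$. Fix two distinct subgoals $u_0,u_1$. Level 0 behaves as follows.

- From $(v,\mathbf 1)$ with $|v|<n$, subgoal $u_a$ leads to $(va,e_j)$ with $j$ uniform in $\{1,2,3\}$.
- From $(v,e_j)$, any subgoal leads to $g$ if $v=b$, and to $(v,\mathbf 1)$ otherwise.
- From $(v,\mathbf 0)$, any subgoal leads to $g$ if $v$ is a prefix of $b$.
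- In all other cases the state is unchanged.

Level 1 rolls out the plans $(u_0,g)$ and $(u_1,g)$ and executes the one whose predicted landing is closer to $g$. Each higher level passes $g$ down twice. The task starts at $(\emptyset,\mathbf 1)$ and thus runs $n$ level-1 pursuits.

The coordinate-wise median of $e_1,e_2,e_3$ is $\mathbf 0$. A calibrated median rollout of $(u_a,g)$ from $(v,\mathbf 1)$ therefore passes through $(va,\mathbf 0)$, and it ends at $g$ exactly when $va$ is a prefix of $b$. The calibrated hierarchy spells out $b$ and always succeeds.

No real episode visits a state $(v,\mathbf 0)$. An episode depends on $b$ only through whether the one full string it spells equals $b$. For uniform $b$, the counting argument of part (i) bounds the success probability after $T$ episodes by $(T+1)/2^n$. ∎

*Proof of Theorem 3(iii).* The task is always $(z,g,2)$, with $z\notin B(g)=\{g\}$. From $z$, Level 0 lands at $g$ when given the subgoal $u_1$, and it stays at $z$ when given $u_2,\dots,u_N$. Level 1 makes a one-step rollout for each of these subgoals. It calls the first one predicted to land at $g$ and then stops, and it stops at once if there is none. Level 2 passes the goal down once. The calibrated hierarchy always arrives.

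Let $f$ agree with $P^\star$ except at $(z,u_1,0)$ and $(z,g,1)$. At both queries it predicts $g$ with probability $1/15$ and $z$ otherwise. The planner using $f$ arrives with probability $1/15$, so $f$ is exactly right about its own level 1. Consider the learner that always outputs $f$.

At these two queries, a landing at $g$ adds $3\ln2$ to the regret, and a landing at $z$ adds $-\ln2$. Other queries add nothing. A round produces $(z,u_1,0)$ with probability $\omega_0(1+\frac1{15})/W^2$, and its landing is always $g$. It produces $(z,g,1)$ with probability $\omega_1/W$, and the mean contribution is then $-\frac{11}{15}\ln2$. The expected regret per round is

$$\frac{\ln2}{15W}\Big(\frac{48\,\omega_0}{W}-11\,\omega_1\Big),$$

which is nonpositive when $\omega_1\ge5\omega_0/W$. ∎
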